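# Maximum Likelihood under Occasionally Observed States without Stationarity or Bounded Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the state of a Markov model is seen in full only now and then, the likelihood factorizes at the full observations. The asymptotic theory built on this factorization assumes that the process is stationary and that the gaps between full observations are bounded. We replace both assumptions by recurrence. Observation may be endogenous, the chain may be null recurrent, and the gaps need neither moments nor regularly varying tails. Under a moment condition on the score, the maximum likelihood estimator, scaled by the square root of the number of full observations, is asymptotically normal, and the likelihood ratio statistic is asymptotically chi-squared. If the score moments are merely bounded, consistency holds once the number of full observations outgrows $\log T$, and this threshold is sharp. For numerically approximated likelihoods, we remove the lower bound on the density, which admits non-compact state spaces. In the setting studied before, we reduce the required number of nodes from order $T^{3/r}$ to order $T^{1/(2r)}$, where $r$ is the order of the integration rule.

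Keywords: maximum likelihood, occasional state observations, null recurrence, mixed normality, approximated likelihood

## 1 Introduction

In many dynamic models a state variable is recorded only when something happens: a price is seen when a trade takes place, or a shadow value when it enters an admissible range. The missing values have to be integrated out of the likelihood, which raises two questions. Does the exact maximum likelihood estimator have its usual large sample properties? Do these survive when the integral is computed numerically?

Gilch, Reich and Wilms (2024), henceforth GRW, study both questions for the estimator of Gilch et al. (2025), which builds on Reich (2018). Their idea, which is also our starting point, is to split the likelihood at the periods in which the whole state is observed. Their Theorems 2 and 3 state consistency and asymptotic normality when the process is stationary and ergodic and the gaps between these periods are bounded. For the approximate estimator, their Theorems 4 and 5 use a positive lower bound on the density and $n\ge T^{(3+\epsilon)/r}$ nodes for a rule of order $r$. They leave the non-compact case open. Bounded gaps typically fail when observation is triggered by the state. With a unit root, stationarity fails too, and one gap can cover most of the sample.

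The theory of hidden Markov models needs no full observations, but it rests on ergodicity (Bickel et al., 1998; Douc et al., 2004, 2011). So does the recent theory of Huang et al. (2026) for exact and approximate estimators in general latent Markov models. For fully observed null recurrent processes, Höpfner et al. (1990) and Höpfner and Kutoyants (2003) prove local asymptotic mixed normality under regularity conditions on the return times. Li et al. (2016) treat least squares with an arbitrary Harris recurrent regressor, which is observed and independent of the errors. On the numerical side, Griebel et al. (2019) show that an error of order $o(T^{-1/2})$ is harmless for independent data whose density is bounded away from zero.

We prove three results for partially observed chains that need not be positive recurrent.

1. The exact estimator is consistent when the number of full observations dominates the logarithm of a bound on the complete-data information (Theorem 1). The logarithm cannot be improved (Proposition 2).
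2. If that bound is of the order of the number of full observations, the estimator is asymptotically normal under an observable random normalization (Theorem 2). This is our main result. It assumes nothing about the distribution of the gaps.
3. The approximate estimator is consistent and asymptotically normal without a lower bound on the density and without an approximation of the Hessian (Theorem 3).

Our proofs use the moment method of Ibragimov and Has'minskii (1981), the compactness argument of Wald (1949), and the principle that differentiability in quadratic mean survives a loss of information (Le Cam and Yang, 1988). We also need a randomly normalized central limit theorem. Limit theory of this kind goes back to Kesten (1962); see Chen (1999, 2000) for Harris chains. We prove the version we need from the splitting of Nummelin (1978) and the product device of McLeish (1974), and we claim no priority for it.

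Section 2 sets up the model. Section 3 treats the exact estimator and Section 4 the approximate one. The proofs are in the appendix.

## 2 Recurrent Markov models with occasionally observed states

### 2.1 The likelihood in a simple model

Let $W_t=W_{t-1}+\theta\epsilon_t$ be a random walk in $\mathbb R^d$, $d\in\{1,2\}$, with standard normal innovations and scale $\theta\in[1,2]$. Its position is recorded only when $|W_t|\le1$, and $W_0$ is uniform on the unit ball. If $p_\theta$ is the transition density, a gap of length $j$ between the records $w_0$ and $w_j$ contributes the factor
$$\int_{|w_1|>1}\cdots\int_{|w_{j-1}|>1}\prod_{t=1}^jp_\theta(w_{t-1},w_t)\,dw_1\cdots dw_{j-1}.$$

The usual argument breaks down here. The gaps have infinite mean, the number of factors remains random under every nondegenerate deterministic normalization, and the last, unfinished gap has length of order $T$.

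### 2.2 The likelihood in the general model

Let $(\xi_t)$ be a Markov chain on a standard Borel space with kernel
$$P_\theta(x,dx')=q_\theta(x,x')\,\mu(x,dx'),\qquad\theta\in\Theta\subset\mathbb R^p,$$
where $q_\theta>0$ and the kernel $\mu$ does not depend on $\theta$. The data are $Z_t=\phi(\xi_t)$, $0\le t\le T$, for a Borel map $\phi$. A Borel set $O$ consists of *fully observed* states: if $x\in O$ and $\phi(x')=\phi(x)$, then $x'=x$. We condition on $\xi_0$, whose law $\nu$ is concentrated on $O$.

In the notation of GRW, $\xi_t=(\tau_t,W_t)$ and $Z_t=(\tau_t,W_{t,\tau_t})$, where $\tau_t\subset\{1,\dots,d\}$ lists the observed coordinates. The pattern $\tau_t$ is part of the chain, so it may depend on $W_t$ and $\theta$. A periodic or stationary exogenous schedule is included by adding the shifted schedule to the state and to the data.

We write $\mathbb P_\theta$ for the law of the chain started from $\nu$, and $\mathbb P^x_\theta$ when it starts from $x$. The true value $\theta_0$ is omitted. Let $0=t_0<t_1<\cdots$ be the visits to $O$, and put $X_k=\xi_{t_k}$ and $\sigma=t_1$. *Block* $k$ consists of the periods $t_k+1,\dots,t_{k+1}$.

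For $x\in O$ and finite $j$, let $f^j_\theta(\cdot\mid x)$ be the density of $(Z_1,\dots,Z_{\sigma\wedge j})$, obtained by integrating out what is hidden. Formally, with $\Lambda_t(\theta)=\prod_{s=1}^t(q_\theta/q_{\theta_0})(\xi_{s-1},\xi_s)$,
$$R^j(\theta)\equiv f^j_\theta/f^j_{\theta_0}=\mathbb E^x[\Lambda_{\sigma\wedge j}(\theta)\mid Z_1,\dots,Z_{\sigma\wedge j}],$$
where one regular conditional distribution is used for all $\theta$. By the strong Markov property, the likelihood is
$$L^T(\theta)=\prod_{t_k<T}f_\theta^{T-t_k}(\text{block }k\mid X_k).\tag{1}$$
It includes the unfinished block. The exact estimator $\hat\theta_T$ is any measurable maximizer of (1) over $\Theta$.

## 3 Large sample properties of the exact estimator under recurrence

### 3.1 Assumptions on the process and the observation pattern

**Assumption B1** (Recurrence). *The kernel $P_{\theta_0}$ has a $\sigma$-finite invariant measure $\pi$ with $\pi(O)>0$ and $\nu\ll\pi$. Either (a) it is Harris recurrent, or (b) $\pi$ is finite and ergodic.*

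Fix $A_0\subset O$ with $0<\pi(A_0)<\infty$, scale $\pi$ so that $\pi(A_0)=1$, and put
$$N_T=\#\{t<T:\xi_t\in A_0\}.$$
If $\pi(O)<\infty$ we can take $A_0=O$, and $N_T$ counts all full observations. Lemma 1 provides a deterministic sequence $a_T\to\infty$, $a_T\le T$, such that $N_T/a_T$ and $a_T/N_T$ are bounded in probability. If $\pi$ is finite, we take $a_T=T$. In general $N_T/a_T$ need not converge in distribution. We write $\mathbb Q=\int_O\mathbb P^x\,\pi(dx)$.

**Assumption B2** (Smoothness). *The set $\Theta$ is compact and convex, $\theta_0$ is an interior point, and $q_\theta(x,x')$ is continuously differentiable in $\theta$. For some $m>\max(2,p)$, put $s_\theta=\nabla_\theta\log q_\theta$ and*
$$v(x)=\sup_\theta\Big(\int|s_\theta(x,x')|^mP_\theta(x,dx')\Big)^{2/m},\qquad V_j(x)=\sup_\theta\Big(\mathbb E^x_\theta\Big[\sum_{t<\sigma\wedge j}v(\xi_t)\Big]^{m/2}\Big)^{2/m}.$$
*We require $V_j(x)<\infty$ for all $x\in O$ and all finite $j$.*

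Let $S_t(\theta)=\sum_{s=1}^ts_\theta(\xi_{s-1},\xi_s)$. The observed score of a block cut off after $j$ periods is
$$g^j=\mathbb E^x[S_{\sigma\wedge j}(\theta_0)\mid Z_1,\dots,Z_{\sigma\wedge j}].$$

**Assumption B3** (Identification).

*(a) For each $\theta\ne\theta_0$ there is a $j$ with $\mathbb Q(R^j(\theta)\ne1)>0$.*

*(b) For each unit vector $e$ there is a $j$ with $\mathbb Q(e^\top g^j\ne0)>0$.*

**Assumption B4** (Information of order $b_T\ge a_T$). *For each $\epsilon>0$ there are stopping times $\rho_T\le T$ of the data such that $\liminf_T\mathbb P(\rho_T=T)\ge1-\epsilon$ and*
$$\sup_\theta\mathbb E_\theta\Big[\sum_{t<\rho_T}v(\xi_t)\Big]^{m/2}=O(b_T^{m/2}).$$

Assumptions B2 and B4 concern only the complete-data model, so they can be checked without evaluating (1).

**Proposition 1.** *Suppose B1 and B2 hold.*

*(a) If $\sup_{\theta,t}\mathbb E_\theta\,v(\xi_t)^{m/2}<\infty$, then B4 holds with $b_T=T$. This equals $a_T$ when $\pi$ is finite.*

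*(b) If $\int_OV_\infty\,d\pi<\infty$, then B4 holds with $b_T=a_T$.*

*(c) If $v(x)\le C\inf_\theta P_\theta(x,A_0)$ for all $x$, then B4 holds with $b_T=a_T$.*

*Proof.* See Appendix A.3. □

With gaps bounded by $\bar T$, as in GRW, we have $V_\infty=V_{\bar T}$, and (b) is a moment condition over a fixed horizon. GRW state no moment condition, but some such condition is needed even for independent data (Ferguson, 1982). Our setting differs from theirs in two further ways. We ask for one derivative on a convex $\Theta$ instead of two near $\theta_0$, and we model the observation pattern instead of taking it as an arbitrary fixed list.

### 3.2 Consistency and asymptotic normality

**Theorem 1.** *Suppose B1, B2, B3(a) and B4 hold. If $\log b_T=o(a_T)$, then $\hat\theta_T$ is consistent. If B3(b) holds as well, then*
$$\hat\theta_T-\theta_0=O_P\Bigg(\sqrt{\frac{1+\log(b_T/a_T)}{a_T}}\Bigg).$$

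*Proof.* See Appendix A.3. □

For bounded $v$ it is thus enough that $N_T/\log T\to\infty$ in probability. It is not enough that $N_T\to\infty$.

**Proposition 2.** *There is a model satisfying B1–B4, with $v$ bounded, $A_0=O$, $b_T=T$ and $a_T=\log T$, in which $\hat\theta_T$ is inconsistent.*

*Proof.* See Appendix A.3. □

**Theorem 2.** *Suppose B1–B4 hold with $b_T=a_T$. Then $g^j$ converges in $L^2(\mathbb Q)$ to a limit $g=g^\infty$, and $I=\int gg^\top d\mathbb Q$ is positive definite. Let $g_k$ be the value of $g$ on block $k$, and put $\Delta_T=a_T^{-1/2}\sum_{t_k<T}g_k$ and $\zeta_T=N_T/a_T$.*

*(i) Uniformly for $u$ in bounded sets,*
$$\log\frac{L^T(\theta_0+u/\sqrt{a_T})}{L^T(\theta_0)}=u^\top\Delta_T-\tfrac12\zeta_T\,u^\top Iu+o_P(1).\tag{2}$$

*(ii) The estimator satisfies*
$$\sqrt{N_T}(\hat\theta_T-\theta_0)=I^{-1}N_T^{-1/2}\sum_{t_k<T}g_k+o_P(1)\xrightarrow{d}N(0,I^{-1}),$$
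*and this vector is asymptotically independent of $\zeta_T$.*

*(iii) $2\log\big(L^T(\hat\theta_T)/L^T(\theta_0)\big)\xrightarrow{d}\chi^2_p$.*

*Proof.* See Appendix A.3. □

Asymptotic independence means joint convergence to independent limits along every subsequence on which $\zeta_T$ converges in distribution. Along these subsequences, the model is locally asymptotically mixed normal and $\hat\theta_T$ is a centering sequence, which is efficiency in the sense of Jeganathan (1982). Part (iii) gives confidence sets that require no knowledge of $a_T$, or of whether the process is stationary.

**Corollary 1.** *Theorem 2 applies to the model of Section 2.1 for every $\theta_0\in(1,2)$, with $a_T=\sqrt T$ if $d=1$ and $a_T=\log T$ if $d=2$.*

*Proof.* See Appendix A.3. □

The condition $b_T=a_T$ cannot be dropped from Theorem 2. A fully observed Gaussian autoregression with coefficient $\theta_0=1$ satisfies B1–B3, but (iii) fails for it (Dickey and Fuller, 1979). The condition also excludes gaps of infinite mean during which information arrives at a constant rate. We do not obtain a limit law for the exact estimator in such cases. Section 4 gives a modified estimator that remains asymptotically normal there.

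## 4 Large sample properties of the approximate estimator under recurrence

### 4.1 Convergence properties of the approximator

Numerical error bounds deteriorate for long blocks and remote starting points. We therefore allow a *window* $(M,A)$, with $M\in\mathbb N\cup\{\infty\}$ and $A\subset O$. Given approximations $\hat f^j_\theta$ that use $n=n(T)$ nodes, let $\tilde\theta_T$ maximize
$$\prod_{t_k<T,\;X_k\in A}\hat f_\theta^{\,M\wedge(T-t_k)}(\text{block }k\mid X_k).\tag{3}$$
The window $(\infty,O)$ gives the full approximated likelihood. Smaller windows give a partial likelihood (Cox, 1975); compare the truncation in Li et al. (2016). We call a window *admissible* if $\int_AV_M\,d\pi<\infty$ and B3 holds with $j\le M$ and with $\mathbb Q$ restricted to $\{\xi_0\in A\}$.

**Assumption B5** (Error bound). *For $x\in A$ and finite $j\le M$ there is a function $G^j(\cdot\mid x)$, free of $\theta$, such that*
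$$0\le\hat f^j_\theta-f^j_\theta\le G^j\le3\hat f^j_\theta\quad\text{for all }\theta,$$
*and $\theta\mapsto\hat f^j_\theta-f^j_\theta$ is Lipschitz with constant $G^j$.*

With $m^*=m/(m-1)$, we measure the error by
$$\varepsilon(x)=\sup_{j\le M}\big\|1\wedge(G^j/f^j_{\theta_0})\big\|_{L^{m^*}(\mathbb P^x)},\qquad\varepsilon_n=\int_A\varepsilon\,(1+V_M^{1/2})\,d\pi.$$

Suppose a raw approximation $\tilde f$ has an error whose size and Lipschitz constant in $\theta$ are both at most $G_0$. There are two ways to obtain B5.

*Densities bounded below.* Suppose, as in GRW, that $\pi$ is finite, that $f$ and $\nabla_\theta f$ are bounded, that $f\ge\delta>0$, and that $G_0=Cn^{-r}$ on each block. For a suitable $C'$ and large $n$, the function $\hat f=(1+C'n^{-r})\tilde f$ satisfies B5 with $G=O(n^{-r})$. This factor does not change the maximizer, and $\varepsilon_n=O(n^{-r})$ for an admissible window.

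*General densities.* The function $\hat f=\tilde f+2G_0$ always satisfies B5 with $G=3G_0$, even if $\tilde f$ takes negative values. Moreover,
$$\varepsilon(x)\le\sup_{j\le M}\Big(\int G^j(z\mid x)\,dz\Big)^{1-1/m}.\tag{4}$$
Thus an integrable bound on the absolute error suffices.

The next result supplies such a bound on the whole of $\mathbb R^d$. Write $\langle w\rangle=1+|w|$.

**Proposition 3.** *Let $\xi_t=(\tau_t,W_t)$ with $W_t\in\mathbb R^d$, and let $\mu$ be counting measure times Lebesgue measure. Suppose $q_\theta$ and $\nabla_\theta q_\theta$ have continuous derivatives of orders $0,\dots,s$ in $(w,w')$, where $s\ge1$. Suppose that for each $k$ there are $C$ and $k'$ such that these derivatives are bounded by $C\langle w\rangle^{k'}\langle w'\rangle^{-k}$, uniformly in $\theta$. Let $(M,A)$ be admissible with $M<\infty$, $A$ bounded and $\pi(A)<\infty$. Then a recursive quadrature with at most $n$ nodes per period yields B5 with $\varepsilon_n=O(n^{-r(1-1/m)})$, where $r=s/d$.*

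*Proof.* See Appendix A.3. □

The derivative bounds hold for every $s$ in nondegenerate Gaussian vector autoregressions, unit roots included, if the observation probabilities and their $\theta$-gradients have bounded derivatives of all orders.

### 4.2 Consistency and asymptotic normality

**Theorem 3.** *Suppose B1, B2 and B5 hold and the window is admissible.*

*(i) If $\varepsilon_n\to0$, then $\tilde\theta_T$ is consistent.*

*(ii) If $\sqrt{a_T}\,\varepsilon_n\to0$, then, with $I_{M,A}=\int_{\{\xi_0\in A\}}g^M(g^M)^\top d\mathbb Q$,*
$$\sqrt{N_T}(\tilde\theta_T-\theta_0)=I_{M,A}^{-1}N_T^{-1/2}\sum_{t_k<T}1_A(X_k)g_k^M+o_P(1)\xrightarrow{d}N(0,I_{M,A}^{-1}).$$
*If the window is $(\infty,O)$, then $\sqrt{N_T}(\tilde\theta_T-\hat\theta_T)\to0$ in probability.*

*Proof.* See Appendix A.3. □

For densities bounded below, the condition in (ii) holds when $n/T^{1/(2r)}\to\infty$. This is the rate that Griebel et al. (2019) obtain for independent data. In the non-compact setting of Proposition 3, it holds when $n/a_T^{m^*/(2r)}\to\infty$. The latter exponent is below $1/r$, and it approaches $1/(2r)$ when the score has moments of all orders.

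The condition cannot be relaxed to $\sqrt{a_T}\,\varepsilon_n=O(1)$. Take independent Bernoulli($\theta$) data with $\Theta=[1/4,3/4]$, and let $\hat f_\theta=(1+\theta/\sqrt T)f_\theta$. Then B5 holds for large $T$ with $G=2/\sqrt T$, but the first-order condition gives $\sqrt T(\tilde\theta_T-\hat\theta_T)\to\theta_0(1-\theta_0)$.

Theorem 3 does not use B4. When Theorem 2 applies, a slowly widening window loses no efficiency.

**Corollary 2.** *Suppose B1–B3 hold.*

*(i) There are sets $A_M\subset O$, $M\in\mathbb N$, with $\int_{A_M}V_M\,d\pi<\infty$ and $1_{A_M}\to1$ $\pi$-almost everywhere on $O$. For any such sets, $(M,A_M)$ is admissible for all large $M$.*

*(ii) Suppose also that B4 holds with $b_T=a_T$, and that for each fixed $M$ the approximation satisfies B5 and $\sqrt{a_T}\,\varepsilon_n\to0$. If $M_T\to\infty$ slowly enough, the estimator with window $(M_T,A_{M_T})$ satisfies $\sqrt{N_T}(\tilde\theta_T-\hat\theta_T)\to0$ in probability.*

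*Proof.* See Appendix A.3. □

## A Appendix

We write $a=a_T$ and $h=\theta-\theta_0$. The positive constants $c$ and $C$ may change from line to line.

### A.1 Asymptotics for recurrent chains and random fields

We use the following published results.

*Martingale inequalities* (Burkholder, 1973; Hitczenko, 1990). Let $\mathbb E_{k-1}$ denote conditional expectation given the past. For martingale differences $z_k$ and $m\ge2$,
$$\mathbb E\Big|\sum z_k\Big|^m\le C\,\mathbb E\Big(\sum\mathbb E_{k-1}|z_k|^2\Big)^{m/2}+C\sum\mathbb E|z_k|^m.\tag{5}$$
For adapted $z_k\ge0$ and $l\ge1$,
$$c\,\mathbb E\Big(\sum\mathbb E_{k-1}z_k\Big)^l\le\mathbb E\Big(\sum z_k\Big)^l\le C\,\mathbb E\Big(\sum\mathbb E_{k-1}z_k\Big)^l+C\sum\mathbb Ez_k^l.\tag{6}$$

*Chaining* (van der Vaart and Wellner, 1996, Theorem 2.2.4). Let $F$ be a continuous random field on a subset of $\mathbb R^p$ of diameter $\delta$. If $\|F(u)-F(u')\|_m\le B|u-u'|$ with $m>p$, then
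$$\Big\|\sup_{u,u'}|F(u)-F(u')|\Big\|_m\le C_{m,p}B\delta.\tag{7}$$

*Invariance principle* (Billingsley, 1999, Theorem 18.3). Normalized partial sums of stationary, ergodic, square-integrable martingale differences converge weakly to a Brownian motion. The central limit theorem for these sums is stable, so it persists under absolutely continuous changes of measure (Hall and Heyde, 1980, Theorem 3.2).

*Kac's formula.* Under B1, $\int\sum_{t<\sigma}F(\xi_t)\,d\mathbb Q=\pi(F)$ for $F\ge0$ (for the Harris case, Meyn and Tweedie, 2009, Theorem 10.4.9).

**Lemma 1.** *Under B1 there is a sequence $a_T\to\infty$, $a_T\le T$, with the following properties.*

*(i) $N_T^{-1}\sum_{t<T}F(\xi_t)\to\pi(F)$ almost surely for every $F\ge0$.*

*(ii) $N_T/a_T$ and $a_T/N_T$ are $O_P(1)$.*

*(iii) $\sum_{t<T}F_T(\xi_t)=O_P(a_T\pi(F_T))$ for any functions $F_T\ge0$.*

*(iv) Let $\gamma\in L^2(\mathbb Q)$ be a vector-valued function of $(\xi_0,\dots,\xi_\sigma)$, with value $\gamma_k$ on block $k$, and let $\Sigma=\int\gamma\gamma^\top d\mathbb Q$. Then $\max_{t_k<T}|\gamma_k|=o_P(\sqrt a)$ and $N_T^{-1}\sum_{t_k<T}\gamma_k\gamma_k^\top\to\Sigma$ almost surely. If $\mathbb E^x\gamma=0$ for $\pi$-almost all $x\in O$, then $N_T^{-1/2}\sum_{t_k<T}\gamma_k\xrightarrow{d}N(0,\Sigma)$, asymptotically independently of $N_T/a_T$.*

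*Proof.* Under B1(b), take $a_T=T$. The law $\mathbb P$ is absolutely continuous with respect to the stationary law. It is also absolutely continuous with respect to the law started from $\pi(\cdot\mid O)$, under which the blocks are stationary and ergodic. The claims follow from Birkhoff's theorem, Markov's inequality and the invariance principle. Now assume B1(a).

**Step 1: Regeneration.** There are a set $J$ with $\pi(J)>0$, an integer $\ell$, a number $\beta>0$ and a probability $\lambda$ such that $P^\ell(x,\cdot)\ge\beta\lambda$ for $x\in J$ (Meyn and Tweedie, 2009, Theorem 5.2.2). By taking further steps and restricting $\lambda$, we may assume $\lambda(O)=1$.

Wait until the chain is at some $x\in J$, run it for $\ell$ steps to $x'$, and declare a regeneration with probability $\beta\,(d\lambda/dP^\ell(x,\cdot))(x')$. Then repeat. The regeneration times $\kappa_0<\kappa_1<\cdots$ are finite and are visits to $O$. They are stopping times of the filtration generated by the chain and the coin tosses, and the chain remains Markov in this filtration.

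Let $\mathcal H_i$ be the history at time $\kappa_i$, and put $\delta_i=\kappa_i-\kappa_{i-1}$. By construction, $\xi_{\kappa_i}$ has law $\lambda$ and is independent of $(\mathcal H_{i-1},\kappa_i)$. Hence:

- the cycles between regenerations are stationary and one-dependent;
- the $\delta_i$ are i.i.d. and independent of $\kappa_0$;
- $(\delta_l)_{l\ge i+2}$ is independent of $\mathcal H_i$.

The expected occupation measure of a cycle is $c_0\pi$ for some $c_0\in(0,\infty)$ (Asmussen, 2003, Section VII.3).

Let $n_T=\#\{i\ge1:\kappa_i\le T\}$. The strong law over cycles gives $N_T/n_T\to c_0$, part (i), and the law of large numbers in (iv). Put $a_T=1/\mathbb E[1\wedge(\delta_1/T)]$. Markov's inequality gives
$$\mathbb P(n_T<k)\le\mathbb P(\kappa_0>T/2)+2k/a,\qquad\mathbb P(n_T\ge k)\le e\,(\mathbb Ee^{-\delta_1/T})^k\le e^{1-k/(2a)},$$
which proves (ii). The bound on the maximum in (iv) follows, because the sum of $|\gamma_k|^2$ over a cycle is integrable.

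For (iii), the first $k$ cycles contribute $kc_0\pi(F_T)$ in expectation, and $n_T=O_P(a)$. For the finitely many periods before $\kappa_0$, note that each $\xi_t$ has a density with respect to $\pi$ and that $\pi(F_T>K\pi(F_T))\le1/K$.

**Step 2: Reduction to cycles.** Suppose $\mathbb E^x\gamma=0$, and let $\Gamma_i$ be the sum of $\gamma_k$ over $\kappa_{i-1}\le t_k<\kappa_i$. Whether $k$ belongs to this range is known at time $t_k$. Hence the $\Gamma_i$ are stationary ergodic martingale differences for $(\mathcal H_i)$, with covariance $c_0\Sigma$. By Doob's inequality, the largest partial sum within a cycle is square integrable. Therefore
$$\sum_{t_k<T}\gamma_k=\sum_{i\le n_T}\Gamma_i+o_P(\sqrt a).$$

**Step 3: The influence of single cycles on $n_T$.** Let $\psi$ be Lipschitz with support in $[0,K]$, and let $D_i=\mathbb E[\psi(n_T/a)\mid\mathcal H_i]-\mathbb E[\psi(n_T/a)\mid\mathcal H_{i-1}]$. We claim that, uniformly in $T$,
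$$\sum_{i\ge1}\mathbb E|D_i|\le C.\tag{8}$$
Write $\psi(n_T/a)=\psi(0)+\sum_{1\le k\le Ka+1}w_k1\{\kappa_k\le T\}$, where $|w_k|\le C/a$. The $k$th term does not contribute to $D_i$ if $i>k$.

For $i\le k$, obtain $\kappa'$ from $\kappa_k$ by subtracting $\delta_i$ and, if $i<k$, also $\delta_{i+1}$. By Step 1, $1\{\kappa'\le T\}$ has the same conditional expectation given $\mathcal H_i$ as given $\mathcal H_{i-1}$. Also $\kappa'\le\kappa_k$, and $\kappa'$ has the law of $\kappa_{k-1}$ or of $\kappa_{k-2}$. Thus
$$\mathbb E\big|1\{\kappa'\le T\}-1\{\kappa_k\le T\}\big|\le\mathbb P(k-2\le n_T\le k-1).$$
The left side of (8) is therefore at most $\sum_{k\le Ka+1}(C/a)\,2k\,\mathbb P(k-2\le n_T\le k-1)\le C$.

**Step 4: Independence.** Fix a vector $u$ and $s>0$. Put $n=\lfloor sa\rfloor$, $y_i=u^\top\Gamma_i/\sqrt{sa}$ and $\omega=c_0u^\top\Sigma u$. Then $\sum_{i\le n}y_i^2\to\omega$ and $\max_{i\le n}|y_i|\to0$ in probability. The martingale
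$$\Pi_i=\prod_{l\le i}\Big(1+\mathrm i\,y_l\,1\Big\{\sum_{l'<l}y_{l'}^2\le\omega+1\Big\}\Big)$$
satisfies $|\Pi_i-\Pi_{i-1}|\le C|y_i|$, so $\Pi_n$ is bounded in $L^2$. Taylor's formula then gives $\Pi_n-\exp(\mathrm i\sum_{i\le n}y_i+\omega/2)\to0$ in $L^1$.

Split according to whether $|\Gamma_i|\le B$, and use (8), $\sum_i\mathbb ED_i^2\le C$ and the Cauchy–Schwarz inequality:
$$\big|\mathbb E[\psi(n_T/a)(\Pi_n-1)]\big|\le C\sum_{i\le n}\mathbb E|D_iy_i|\le\frac{CB}{\sqrt a}+C\big(\mathbb E[|\Gamma_1|^2;|\Gamma_1|>B]\big)^{1/2}.$$
Letting $T\to\infty$ and then $B\to\infty$ yields
$$\mathbb E\Big[\psi(n_T/a)\Big(\exp\Big(\mathrm i\sum_{i\le sa}u^\top\Gamma_i/\sqrt{sa}\Big)-e^{-\omega/2}\Big)\Big]\to0.\tag{9}$$

Now let $\psi$ have compact support in $(0,\infty)$. Decompose it by a Lipschitz partition of unity of small mesh, and apply (9) to each piece with $s$ in its support. By the invariance principle, $s\mapsto\sum_{i\le sa}\Gamma_i/\sqrt{sa}$ is asymptotically equicontinuous on compact subsets of $(0,\infty)$. Letting the mesh tend to zero therefore gives (9) with $n_T$ in place of $sa$. Together with (ii), Step 2 and $N_T/n_T\to c_0$, this proves (iv). □

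**Lemma 2.** *Let $Y_T\ge0$ be continuous random fields on compact sets $U_T\subset\mathbb R^p$, and let $B_T\ge1$. Suppose that, for $u,u'\in U_T$,*
$$\|Y_T^{1/m}(u)-Y_T^{1/m}(u')\|_m\le B_Te^{C(|u|+|u'|)}|u-u'|,\qquad\mathbb EY_T^{1/2}(u)\le Ce^{-c|u|^2}.$$
*Then $\mathbb P(\sup_{|u|\ge z}Y_T(u)\ge1)\le C'B_T^pe^{-c'z^2}$. If $B_T$ is bounded, then $Y_T^{1/m}$ is stochastically equicontinuous on bounded sets.*

*Proof.* Divide a unit cube at distance $\varrho$ from the origin into $J^p$ equal subcubes, where $J=\lceil B_Te^{c\varrho^2/m}\rceil$. In each subcube that meets $U_T$, choose a point of $U_T$. If $Y_T\ge1$ somewhere in the subcube, then $Y_T^{1/m}$ is at least $1/2$ at the chosen point or oscillates by at least $1/2$. By Markov's inequality and (7), this has probability at most $Ce^{-c\varrho^2+C\varrho}$.

The unit cube thus contributes at most $CB_T^pe^{-c(1-p/m)\varrho^2+C\varrho}$. Summing over unit cubes proves the first claim.

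For the second, cover a bounded set by $O(\delta^{-p})$ balls of radius $\delta$. By (7), the probability of an oscillation above $\epsilon$ on one of the doubled balls is $O(\delta^{m-p}\epsilon^{-m})$. □

### A.2 Properties of the block likelihood

Fix $x$ with $v(x)<\infty$, and put $r_\theta=(q_\theta/q_{\theta_0})(x,\cdot)$. By Scheffé's lemma, $r_\theta$ is continuous in $L^1(P(x,\cdot))$. Hölder's inequality gives
$$\int_B|s_\theta|^2r_\theta\,dP(x,\cdot)\le v(x)P_\theta(x,B)^{1-2/m}.$$
By Vitali's theorem, $s_\theta\sqrt{r_\theta}$ is therefore continuous in $L^2$. Hence $\sqrt{r_\theta}$ is continuously differentiable in $L^2$, with derivative $\frac12s_\theta\sqrt{r_\theta}$. Differentiating $\int r_\theta\,dP(x,\cdot)=1$ shows that $s_\theta$ has mean zero under $P_\theta(x,\cdot)$.

**Lemma 3.** *Suppose B2 holds. For any initial law and any bounded stopping time $\rho$,*
$$\|\Lambda_\rho^{1/m}(\theta)-\Lambda_\rho^{1/m}(\theta')\|_m\le C|\theta-\theta'|\sup_\vartheta\Big(\mathbb E_\vartheta\Big[\sum_{t<\rho}v(\xi_t)\Big]^{m/2}\Big)^{1/m}.\tag{10}$$
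*The bound persists if $\Lambda_\rho$ is replaced by its conditional expectation given any $\sigma$-field.*

*Under $\mathbb P^x$, $x\in O$, the function $R=R^j$ is almost surely continuous. Along a segment traversed at unit speed it is absolutely continuous, and its derivative $\dot R$ satisfies*
$$\mathbb E^x\dot R=0,\qquad\|\dot R/R^{1-1/m}\|_m\le CV_j(x)^{1/2}.\tag{11}$$

*Proof.* We have $\|\nabla\Lambda_\rho^{1/m}(\theta)\|_m^m=m^{-m}\mathbb E_\theta|S_\rho(\theta)|^m$. Apply (5) under $\mathbb P_\theta$, use $\sum v^{m/2}\le(\sum v)^{m/2}$, and integrate along the segment from $\theta$ to $\theta'$. This gives (10). The conditional Minkowski inequality transfers it to conditional expectations.

By (7) and (10), $\sup_\theta\Lambda_{\sigma\wedge j}$ is integrable, so $R$ is continuous by dominated convergence. Along a segment with direction $e$, Fubini's theorem gives $\dot R=\mathbb E^x[\Lambda_{\sigma\wedge j}\,e^\top S_{\sigma\wedge j}\mid Z_1,\dots,Z_{\sigma\wedge j}]$. Now (11) follows from the conditional Hölder inequality and (5). □

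Let $H(y)=\sqrt{1+y^2}-1$. This function is even, convex, 1-Lipschitz and comparable to $y^2\wedge|y|$. For $r\ge0$, $H(r-1)$ is comparable to $(\sqrt r-1)^2$. Since $H(x+y)\le H(x)+H'(x)y+CH(y)$, martingale differences satisfy
$$\mathbb EH\Big(\sum z_k\Big)\le C\sum\mathbb EH(z_k).\tag{12}$$

The next expansion is uniform in the point at which a block is cut off. This is what handles long and unfinished blocks.

**Lemma 4.** *Suppose B2 holds. Let $\alpha$ be a $\sigma$-finite measure on $O$, let $\mathbb Q_\alpha=\int\mathbb P^x\alpha(dx)$, and let $M\le\infty$. Suppose $\sigma\wedge M<\infty$ almost everywhere and $\int\sum_{t<\sigma\wedge M}v(\xi_t)\,d\mathbb Q_\alpha<\infty$. Then, with $j$ ranging over finite values,*
$$\int\sup_{j\le M}\mathbb E^xH\big(R^j(\theta_0+h)-1-h^\top g^j\big)\,\alpha(dx)=o(|h|^2).$$

*Proof.* Write $\Lambda_t=\Lambda_t(\theta_0+h)$, $S_t=S_t(\theta_0)$ and $E_t=\Lambda_t-1-h^\top S_t$. By Jensen's inequality, and because $\mathbb E^xH(E_{\sigma\wedge j})$ is nondecreasing in $j$, it suffices to prove $\int H(E_{\sigma\wedge j})\,d\mathbb Q_\alpha=o(|h|^2)$ uniformly in $j\le M$.

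**Step 1: One period.** Put $r=r_{\theta_0+h}$, $s=s_{\theta_0}$ and $y=\sqrt r-1$. Then $\mathbb E^xH(r-1)\le C|h|^2v(x)$ and
$$r-1-h^\top s=(2y-h^\top s)+y^2.$$
If $v(x)<\infty$, the first term is $o(|h|)$ in $L^2$, and $y^2/|h|^2$ is uniformly integrable as $h\to0$. Hence
$$\omega(x,h)\equiv|h|^{-2}\mathbb E^xH(r-1-h^\top s)\to0,\qquad\omega(x,h)\le Cv(x).$$

**Step 2: Until the likelihood ratio exceeds two.** Let $\varsigma=\inf\{t:\Lambda_t>2\}$, and let $r_t,s_t$ be the values of $r,s$ in period $t$. Then
$$E_t-E_{t-1}=(\Lambda_{t-1}-1)(r_t-1)+(r_t-1-h^\top s_t),$$
and $|\Lambda_{t-1}-1|\le1$ for $t\le\varsigma$. By (12) and convexity,
$$\int H(E_{\varsigma\wedge\sigma\wedge j})\,d\mathbb Q_\alpha\le C|h|^2\int\sum_{t<\sigma\wedge M}\big[(1\wedge|\Lambda_t-1|)v(\xi_t)+\omega(\xi_t,h)\big]\,d\mathbb Q_\alpha.$$
The right side is $o(|h|^2)$ by dominated convergence.

**Step 3: Afterwards.** Let $\Xi=\{\varsigma<\sigma\wedge j\}$ and $S^*=\max_{t\le\sigma\wedge M}|S_t|$. By Doob's inequality, $S^*\in L^2(\mathbb Q_\alpha)$. On $\Xi$,
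$$2<\Lambda_\varsigma\le CH(\Lambda_\varsigma-1)\le CH(E_\varsigma)+C|h|^2(S^*)^2.$$
As $h\to0$, $1\{\varsigma<\sigma\wedge M\}\to0$ almost everywhere. With Step 2, this shows that $\int_\Xi\Lambda_\varsigma\,d\mathbb Q_\alpha$ and $\mathbb Q_\alpha(\Xi)$ are $o(|h|^2)$, uniformly in $j$. Optional stopping now gives
$$\int_\Xi|E_{\sigma\wedge j}-E_\varsigma|\,d\mathbb Q_\alpha\le2\int_\Xi\Lambda_\varsigma\,d\mathbb Q_\alpha+2|h|\,\|S^*\|_2\,\mathbb Q_\alpha(\Xi)^{1/2}=o(|h|^2).$$
Since $H$ is 1-Lipschitz, the claim follows. □

Define the squared Hellinger distance
$$d_j(x,\theta)=1-\mathbb E^x\sqrt{R^j(\theta)}=\tfrac12\mathbb E^x\big(\sqrt{R^j(\theta)}-1\big)^2.$$
It is continuous in $\theta$ and nondecreasing in $j$.

**Lemma 5.** *Under B1–B3 there are a finite $j$ and finitely many functions $F_l\ge0$ on $O$, with $\pi(F_l)>0$, such that each $\theta$ satisfies $d_j(\cdot,\theta)\ge|h|^2F_l$ for some $l$. Consequently, for each $\epsilon>0$ there is $c>0$ such that, for large $T$ and with probability at least $1-\epsilon$,*
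$$\sum_{t_k\le T-j}d_j(X_k,\theta)\ge c\,a|h|^2\quad\text{for all }\theta\in\Theta.\tag{13}$$
*Without B3(b), this holds for $\theta$ outside any given neighborhood of $\theta_0$. For an admissible window, it holds with $j\le M$ and with the sum restricted to $X_k\in A$.*

*Proof.* Write $h=\varrho e$ with $\varrho\ge0$ and $|e|=1$. The pairs $(\varrho,e)$ with $\theta_0+\varrho e\in\Theta$ form a compact set. At each of them, consider the lower limit of $d_j(x,\theta_0+\tilde\varrho\tilde e)/\tilde\varrho^2$ as $(\tilde\varrho,\tilde e)\to(\varrho,e)$ with $\tilde\varrho>0$.

If $\varrho>0$, then B3(a) makes this limit positive on a set of positive $\pi$-measure for some $j$. If $\varrho=0$, Lemma 4 with $\alpha$ a point mass at $x$ and $M=j$ gives $(R^j-1)/\tilde\varrho\to e^\top g^j$ in probability. By Fatou's lemma the lower limit is at least $\mathbb E^x(e^\top g^j)^2/8$, and B3(b) applies.

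By monotone convergence, each pair has a neighborhood over which the infimum of the ratio has a positive $\pi$-integral. Take a finite subcover, let the $F_l$ be the corresponding infima, and use the largest $j$. Then (13) follows from Lemma 1(i) and (ii). The two variants are proved in the same way. □

### A.3 Proofs for Sections 3 and 4

#### A.3.1 Proof of Proposition 1

For (a), take $\rho_T=T$ and use Minkowski's inequality.

For (b), let $\rho_T$ be the smaller of $T$ and the first $t_k$ with $\sum_{l\le k}V_\infty(X_l)>Ka$. By Lemma 1, $\mathbb P(\rho_T<T)$ is small for large $K$. Apply the upper bound in (6), under $\mathbb P_\theta$ and with exponent $m/2$, to the sums of $v$ over the blocks that start before $\rho_T$. Both terms are at most $C(Ka)^{m/2}$.

For (c), let $\rho_T$ be the smaller of $T$ and the $\lceil Ka\rceil$th visit to $A_0$ after time zero. Again $\mathbb P(\rho_T<T)$ is small for large $K$. Apply the lower bound in (6) to $z_t=1\{t\le\rho_T\}1_{A_0}(\xi_t)$, $t\ge1$, whose sum is at most $\lceil Ka\rceil$. □

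#### A.3.2 Proof of Theorem 1

Fix $\epsilon>0$, and let $\Omega_T$ be the event that $\rho_T=T$ and (13) holds. For large $T$ it has probability at least $1-3\epsilon$. Put
$$Y_T(u)=1_{\Omega_T}\,L^T(\theta_0+u/\sqrt a)/L^T(\theta_0).$$

On $\{\rho_T=T\}$, the likelihood ratio equals the conditional expectation of $\Lambda_{\rho_T}$ given the data up to $\rho_T$. Lemma 3 and B4 therefore give the first hypothesis of Lemma 2 with $B_T=C\sqrt{b_T/a}$.

Let $R_k$ be the likelihood ratio of block $k$ in (1). Successive conditioning and $1-d\le e^{-d}$ give
$$\mathbb E\prod_{t_k<T}\sqrt{R_k(\theta)}\,\exp\big(d_j(X_k,\theta)1\{t_k\le T-j\}\big)\le1.$$
By (13), it follows that $\mathbb EY_T^{1/2}(u)\le e^{-c|u|^2}$.

On $\Omega_T$, the maximum of $Y_T$ is at least $Y_T(0)=1$. Lemma 2 yields
$$\mathbb P\big(\sqrt a\,|\hat\theta_T-\theta_0|\ge z\big)\le3\epsilon+C(b_T/a)^{p/2}e^{-cz^2},$$
which proves the rate.

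Without B3(b), apply the same argument on $\{|u|\ge\delta\sqrt a\}$ for a fixed $\delta>0$. The bound becomes $3\epsilon+Cb_T^{p/2}e^{-ca}$, which proves consistency. □

#### A.3.3 Proof of Proposition 2

**Step 1: The model.** Let $\Theta=[-1,2]$ and $\theta_0=0$. The gaps are i.i.d., with $\mathbb P_\theta(\sigma>t)=1/\log(e+t)$ for all $\theta$. The state has three components:

- the observed age, that is, the time since the last full observation;
- an observed variable that is $N(\mu_k(\theta),1)$ at age $k$, drawn afresh each period;
- an independent noise variable that is seen only at age zero.

Set $\mu_0(\theta)=\theta$. Divide the positive ages into consecutive stages $j=1,2,\dots$, where stage $j$ consists of $2^j$ groups of $64^j$ ages each. Divide $[1+2^{-j},1+2^{1-j}]$ into $2^j$ equal intervals, one for each group. For an age $k$ in a group, put $\mu_k=\sqrt j\,8^{-j}\chi$. Here $\chi$ is a smooth function supported in the group's interval, equal to one at its center, with $|\chi'|\le C4^j$.

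The derivatives $\mu_k'$ are uniformly bounded, so $v$ is bounded and $b_T=T$. The chain regenerates at age zero, and the observation there gives B3. As in the proof of Lemma 1, $a_T$ is of order $1/\mathbb E[1\wedge(\sigma/T)]\sim\log T$.

**Step 2: One long gap.** Let $n=\lfloor(\log T)/20\rfloor$. With probability tending to $1-e^{-1/20}$, one of the first $n$ gaps exceeds $T$ and none of them lies in $(T/\log^2T,T]$. Condition on gaps of this kind.

Let $j$ be the last stage that ends by age $T/2$. Then $j\sim\log T/\log128$, and the stage begins after age $cT$. For large $T$ the sample passes through stage $j$ exactly once, and it contains at most $n$ observations at age zero.

**Step 3: The likelihood.** At the center of the $i$th interval of stage $j$, the positive ages contribute $\sqrt j\,\eta_i-j/2$ to the log-likelihood ratio. The $2^j$ variables $\eta_i$ are independent standard normal. The largest contribution is therefore
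$$\big(\sqrt{2\log2}-\tfrac12+o_P(1)\big)\,j,$$
which exceeds $0.13\log T$ with probability tending to one. Age zero contributes at least $-2n-O_P(\sqrt n)$, and $2n\le0.1\log T$.

On $[-1,1]$ only age zero contributes, and the log-likelihood ratio there is at most $O_P(\sqrt n)$. Hence $\liminf_T\mathbb P(\hat\theta_T>1)\ge1-e^{-1/20}$. □

#### A.3.4 Proof of Theorem 2

**Step 1: Finite information.** By B4, $\sum_{t<T}v(\xi_t)=O_P(a)$, so Lemma 1(i) and (ii) give $\pi(v)<\infty$. By Kac's formula, the martingale $(g^j)$ is bounded in $L^2(\mathbb Q)$. Thus it converges, and $\sup_j|g^j|\in L^2(\mathbb Q)$. Its limit satisfies $\mathbb E^xg=0$ for almost all $x$, and $g=g^j$ on $\{\sigma\le j\}$. Since $e^\top Ie\ge\int(e^\top g^j)^2d\mathbb Q$, B3(b) makes $I$ positive definite.

**Step 2: Expansion at a point.** Fix $u$, put $h=u/\sqrt a$, and write
$$y_k\equiv R_k(\theta_0+h)-1=h^\top g_k^{T-t_k}+z_k.$$
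The cut-off $T-t_k$ is known at time $t_k$, so the $z_k$ are martingale differences. Lemma 4, with $\alpha=\pi|_O$ and $M=\infty$, and Lemma 1(iii) give
$$\sum_{t_k<T}\mathbb E[H(z_k)\mid\xi_0,\dots,\xi_{t_k}]=o_P(1).$$
Stop just before this predictable sum exceeds a small constant, and use (12). This gives $\sum z_k=o_P(1)$ and $\sum H(z_k)=o_P(1)$, and hence $\sum z_k^2=o_P(1)$.

We have $g_k^{T-t_k}=g_k$ except on the last block. There the difference is at most $2\sup_j|g_k^j|$, which is $o_P(\sqrt a)$ by Lemma 1(iv). That lemma now yields
$$\max_k|y_k|=o_P(1),\qquad\sum y_k=u^\top\Delta_T+o_P(1),\qquad\sum y_k^2=\zeta_Tu^\top Iu+o_P(1).$$
Expanding $\sum\log(1+y_k)$ proves (2) for fixed $u$.

**Step 3: Uniformity.** The fields $Y_T^{1/m}$ of Section A.3.2 now have bounded $B_T$, so they are stochastically equicontinuous on bounded sets. So are the fields $\exp\{(u^\top\Delta_T-\frac12\zeta_Tu^\top Iu)/m\}$, because $\Delta_T$ and $\zeta_T$ are $O_P(1)$. The latter are also bounded away from zero in probability on such sets. Since $\mathbb P(\Omega_T)$ can be made arbitrarily close to one, (i) follows.

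**Step 4: The maximizer.** By Theorem 1, $\hat u=\sqrt a(\hat\theta_T-\theta_0)$ is $O_P(1)$. So is $u^*=(\zeta_TI)^{-1}\Delta_T$, and $\theta_0+u^*/\sqrt a\in\Theta$ with probability tending to one. Comparing (2) at $\hat u$ and at $u^*$ gives
$$\zeta_T(\hat u-u^*)^\top I(\hat u-u^*)\le o_P(1),$$
so $\hat u=u^*+o_P(1)$. Lemma 1(iv) gives (ii). By (2), the statistic in (iii) equals $\Delta_T^\top(\zeta_TI)^{-1}\Delta_T+o_P(1)$, which converges to $\chi^2_p$. □

#### A.3.5 Proof of Corollary 1

We relabel the hidden states, which leaves the likelihood unchanged. Let $\Phi_\theta$ be the radial bijection that is the identity on $|x|\le1$, equals $\theta x$ on $|x|\ge2$, and is affine in the radius in between. Put $\xi_t=\Phi_\theta^{-1}(W_t)$.

The transition density of $\xi_t$ is free of $\theta$ when $|x|,|x'|>2$. Its score is always bounded by $C(1+|x|^2+|x'|^2)$. Hence, for $m=4$,
$$v(\xi_t)\le Ce^{-c|W_t|^2}.$$
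Uniformly in $\theta$ and in the starting point, $\sum_{t<T}v(\xi_t)$ therefore has expectation at most $C\sum_{t=1}^Tt^{-d/2}\le Ca_T$. By the Markov property its second moment is at most $2(Ca_T)^2$. This gives B2, and B4 with $\rho_T=T$.

The walk is Harris recurrent, and the stated $a_T$ are the classical normalizations of its occupation times (Darling and Kac, 1957). Transitions within the unit ball give B3 with $j=1$. □

#### A.3.6 Proof of Proposition 3

The integrand of a block is a product of at most $M$ transition densities. Apply the assumed bounds to its factors, choosing the exponents backwards from the last period. For every $k$, this shows that the integrand, its $\theta$-gradient and their derivatives up to order $s$ are bounded by $C_k\prod_t\langle w_t\rangle^{-k}$, uniformly in $\theta$ and $x\in A$.

Substitute $w=\tan y$ in each hidden coordinate. This introduces only polynomial factors in $w$. The new integrands therefore extend to periodic $C^s$ functions, with derivatives bounded by $C\prod_t\langle w_{t,\tau_t}\rangle^{-d-1}$.

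Use the midpoint rule with $\lfloor n^{1/d}\rfloor$ nodes in each hidden coordinate. Apply the Euler–Maclaurin formula to one coordinate at a time. It bounds the errors in the density and in its gradient by
$$G_0=Cn^{-s/d}\prod_t\langle w_{t,\tau_t}\rangle^{-d-1}.$$
This function is integrable over the observed coordinates, and there are finitely many patterns of length at most $M$. The claim follows from (4). Because the integrand is a product, the quadrature sum is evaluated by one matrix–vector multiplication per period. □

#### A.3.7 Proof of Theorem 3

Write $V=V_M$ and $w=\varepsilon(1+V^{1/2})$, both set to zero outside $A$. Thus $\pi(w)=\varepsilon_n$.

**Step 1: The error on one block.** Fix $x\in A$ and a finite $j\le M$. Put
$$D=G/f_{\theta_0},\qquad\bar D=1\wedge D,\qquad\eta(\theta)=(\hat f_\theta-f_\theta)/f_{\theta_0},\qquad\beta=1/(1+\eta(\theta_0)).$$
The approximate likelihood ratio is $Q=\hat f_\theta/\hat f_{\theta_0}=\beta(R+\eta)$. By B5,
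$$0\le1-\beta\le\bar D,\qquad\beta D\le3\bar D,\qquad R+\eta\ge\max(R,D/3).$$
Moreover,
$$Q-R=(1-\beta)(1-R)+\beta\,(\eta(\theta)-\eta(\theta_0)).$$

Let $y=R^{1/m}-1$. Lemma 3 gives $\|y\|_m\le2\wedge C|h|V^{1/2}$. Also $(1-R)_+\le m|y|$ and $|R-1|\le C(|y|+|y|^m)$. By Hölder's inequality,
$$\mathbb E^x(Q-R)_+\le Cw|h|,\qquad\mathbb E^x|Q-R|\le Cw|h|+C(1\wedge|h|^2V)^{m/2}.\tag{14}$$

Put $Q^+=\max(Q,R)$. Then
$$2\sqrt{Q^+}=1+Q^+-(\sqrt{Q^+}-1)^2,\qquad(\sqrt R-1)^2\le2(\sqrt{Q^+}-1)^2+2(Q^+-R).$$
Taking expectations and using (14), we obtain
$$\mathbb E^x\sqrt Q\le1-\tfrac12d_j(x,\theta)+Cw|h|.\tag{15}$$

**Step 2: Derivatives on one block.** Dots denote derivatives along a segment traversed at unit speed. They exist almost surely at almost every point of the segment, and $|\dot\eta|\le D$. For $i\in\{2,m\}$, Step 1 and (11) give
$$\mathbb E^x\big[Q|\dot Q/Q|^i\big]\le C\,\mathbb E^x\big[|\dot R|^i/R^{i-1}+\beta D\big]\le C(V^{i/2}+w).\tag{16}$$

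Since $\mathbb E^x\dot R=0$, we have $|\mathbb E^x\dot Q|\le\mathbb E^x[\bar D|\dot R|]+3\varepsilon$. By Hölder's inequality and (11),
$$\mathbb E^x[\bar D|\dot R|]\le CV^{1/2}\big\|\bar D^{1/(m-1)}R^{1/m}\big\|_m^{m-1}\le CV^{1/2}\big(\varepsilon^{1/(m-1)}+\|y\|_m\big)^{m-1}.$$
As $m>2$ and $\|y\|_m\le2$, it follows that
$$|\mathbb E^x\dot Q|\le C(w+|h|V).\tag{17}$$

**Step 3: The product over blocks.** Choose $\bar\varepsilon\to0$ with $\varepsilon_n/\bar\varepsilon\to0$. In case (ii), take $\bar\varepsilon=a^{-1/2}$. Let $Q_k$ be the ratio $Q$ for block $k$ of (3). Let $Y$ be the product of the $Q_k$ over those blocks for which
$$\sum_{l\le k}V(X_l)\le Ka\qquad\text{and}\qquad\sum_{l\le k}w(X_l)\le a\bar\varepsilon.$$
This selection is predictable. By Lemma 1(iii), for large $K$ and $T$ it retains every block of (3) with probability close to one.

Fix $\theta$ on the segment. By (14), $Q_ke^{-Cw(X_k)|h|}$ is a conditional sub-probability density. Define a new law by generating each retained block with this density relative to $\mathbb P$, and killing the process with the remaining probability. Let $\chi_k=\dot Q_k/Q_k$ if block $k$ is retained and the process survives it, and let $\chi_k=0$ otherwise. With $\tilde{\mathbb E}$ denoting expectation under the new law,
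$$\mathbb E\big[Y|\dot Y/Y|^m\big]\le e^{Ca\bar\varepsilon|h|}\,\tilde{\mathbb E}\Big|\sum\chi_k\Big|^m.$$

Under the new law, (17) bounds the conditional means of the $\chi_k$, and (16) bounds their conditional second and $m$th moments. Center the $\chi_k$ and apply (5). This gives
$$\big\|Y^{1/m}\,\dot Y/Y\big\|_m\le C\big(\sqrt a+a\bar\varepsilon+a|h|\big)e^{Ca\bar\varepsilon|h|}.\tag{18}$$
Integrating (18) along segments bounds the increments of $Y^{1/m}$ in $L^m$.

Let $\Omega_T$ be the event that every block of (3) is retained and that the window version of (13) holds. Successive conditioning and (15) give
$$\mathbb E[1_{\Omega_T}Y^{1/2}]\le\exp\big(-ca|h|^2+Ca\bar\varepsilon|h|\big).\tag{19}$$

**Step 4: Consistency.** Put $Y_T(u)=1_{\Omega_T}Y(\theta_0+u/\sqrt a)$ and fix $\delta>0$. On $\{|u|\ge\delta\sqrt a\}$, (18) and (19) give the hypotheses of Lemma 2 for large $T$, with $B_T=e^{o(a)}$. Hence
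$$\mathbb P(|\tilde\theta_T-\theta_0|\ge\delta)\le\mathbb P(\Omega_T^c)+e^{o(a)-ca},$$
which proves (i).

**Step 5: Normality.** With $\bar\varepsilon=a^{-1/2}$, (18) and (19) give the hypotheses of Lemma 2 on the whole local parameter set, with $B_T$ bounded. Thus $\sqrt a(\tilde\theta_T-\theta_0)=O_P(1)$, and $Y_T^{1/m}$ is stochastically equicontinuous on bounded sets.

For fixed $u$ and $h=u/\sqrt a$, (14) and Lemma 1(iii) show that the conditional expectations of $|Q_k-R_k|$ sum to
$$O_P\big(\sqrt a\,\varepsilon_n\big)+O_P\Big(a\int_A(1\wedge|h|^2V)^{m/2}d\pi\Big)=o_P(1).$$
The second term vanishes by dominated convergence, since $m>2$ and $V$ is integrable. Stopping as before gives $\sum|Q_k-R_k|=o_P(1)$.

Now repeat Step 2 of Section A.3.4. Use Lemma 4 with $\alpha=\pi|_A$ and the given $M$, replace $g$ by $1_A(\xi_0)g^M$, and absorb $Q_k-R_k$ into the remainder. This gives (2) for the criterion (3), with the matrix $I_{M,A}$, which is positive definite by admissibility. Steps 3 and 4 of that section then give the expansion and the limit in (ii).

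If the window is $(\infty,O)$, Proposition 1(b) shows that Theorem 2 applies, and the two estimators have the same expansion. □

#### A.3.8 Proof of Corollary 2

Let $\pi'$ be a probability equivalent to $\pi|_O$. Choose $A_M$ of finite $\pi$-measure such that $V_M$ is bounded on $A_M$ and $\pi'(O\setminus A_M)\le2^{-M}$. The Borel–Cantelli lemma gives $1_{A_M}\to1$ almost everywhere.

For any sets as in (i), take $j$ and the $F_l$ from Lemma 5. For large $M$ we have $M\ge j$ and $\pi(F_l1_{A_M})>0$ for every $l$. This gives B3(a) on the window. It also gives B3(b), because Lemma 4 implies
$$\limsup_{\varrho\downarrow0}\varrho^{-2}d_j(x,\theta_0+\varrho e)\le C\,\mathbb E^x(e^\top g^j)^2,$$
and the left side dominates one of the $F_l$. This proves (i).

Under the assumptions of (ii), $1_{A_M}(\xi_0)g^M\to g$ in $L^2(\mathbb Q)$. Hence
$$\gamma^M=I_{M,A_M}^{-1}1_{A_M}(\xi_0)g^M-I^{-1}g$$
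tends to zero in $L^2(\mathbb Q)$. For each fixed large $M$, Theorems 2 and 3 and Lemma 1(iv) give
$$\sqrt{N_T}(\tilde\theta_T-\hat\theta_T)\xrightarrow{d}N\Big(0,\int\gamma^M(\gamma^M)^\top d\mathbb Q\Big).$$
Choose increasing integers $T_M$ such that, with window $(M,A_M)$ and for all $T\ge T_M$,
$$\mathbb E\big[1\wedge\sqrt{N_T}\,|\tilde\theta_T-\hat\theta_T|\big]\le\|\gamma^M\|_{L^2(\mathbb Q)}+1/M.$$
Every sequence $M_T\to\infty$ with $T_{M_T}\le T$ then has the stated property. □
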